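\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\lpmln{{\rm LP}^{\rm MLN}}
\def\F{\mathsf{F}}
\def\G{\mathsf{G}}
\def\HH{\mathsf{H}}
\def\TW{\mathit{TW}}
\def\hW{\widehat{W}}
\def\dist{\mathit{dist}_L}
\def\CeP{{\rm C}_{=}{\rm P}}
\def\ar{\leftarrow}
\def\rar{\rightarrow}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Exact and Approximate Strong Equivalence\\ for $\lpmln$ Programs with Hidden Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\lpmln$ attaches weights to rules under the stable model semantics. Lee and Luo characterized when two such programs define the same distribution in every context. We extend their theorem to finite propositional programs with hidden atoms, which contexts may not mention and which are summed out of the distribution. We also give an exact formula for the supremum, over all contexts, of the total variation distance between two programs. For programs without hard rules, inequivalence is always witnessed by a context of polynomial size. For integer weights, we show that equivalence of programs without hard rules is $\CeP^{\rm NP}$-complete, that it is $\CeP$-complete if they are also normal, and we determine its complexity when hard rules are allowed. All these problems are in PSPACE. In contrast, deciding whether the distance is at most a fixed rational $\varepsilon\in(0,1)$ is coNEXP-complete, even for normal programs without hard rules that differ in one weight.
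\end{abstract}

%-------------------------------------------------------------------
\section{Introduction}
%-------------------------------------------------------------------

$\lpmln$ \cite{lw16} combines answer set programming with the log-linear weights of Markov Logic. A model is allowed to violate rules, and its probability is determined by the weights of the rules it satisfies.

Two programs are strongly equivalent if either can replace the other inside any larger program. Lee and Luo \cite{ll19} showed that this holds exactly when the programs have equivalent reducts and proportional weights at all interpretations, and that the property is coNP-complete. Wang, Shen, Zhang and Zhang \cite{wszz21} obtained a similar characterization and studied several variants.

These results treat every atom as observable, so they do not cover rewritings that add or remove auxiliary atoms. For instance, one would like to merge the two independent causes of $a$ in
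\begin{equation}\label{eq:two}
 w_1: u_1 \qquad w_2: u_2 \qquad \alpha: a\ar u_1 \qquad \alpha: a\ar u_2
\end{equation}
into the single cause
\begin{equation}\label{eq:one}
 w: u_1 \qquad \alpha: a\ar u_1, \qquad\text{where } 1+e^{w}=(1+e^{w_1})(1+e^{w_2}),
\end{equation}
provided that $u_1$ and $u_2$ occur nowhere else. The results also give no error bound for programs that are only nearly equivalent, as happens when weights are learned. Lee and Luo propose approximate strong equivalence as future work, and Wang et al.\ leave open how to relax the exact notion.

Hidden atoms have been studied for programs without weights. Eiter, Tompits and Woltran \cite{etw05} compare the projections of the stable models in all contexts over a given alphabet, which is $\Pi^p_4$-complete for disjunctive programs. The closest notion to ours is the visible strong equivalence of Bomanson, Janhunen and Niemel\"a \cite{bjn20}, which requires a one-to-one correspondence between stable models. Neither notion suffices for $\lpmln$. Projection loses the probabilities, and the models of \eqref{eq:two} and \eqref{eq:one} are not in one-to-one correspondence. Moreover, a context can force hard rules to be violated, so we must determine which violations can ever be observed.

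In this paper, we prove the following for finite propositional programs with hidden atoms. The complexity results assume integer weights.
\begin{itemize}
\item We characterize strong equivalence (Theorem~\ref{thm:main}). The theorem of Lee and Luo is the case in which no atom is hidden.
\item For programs with $h$ hidden atoms and no hard rules, it suffices to consider contexts that test the minimality of a model against at most $h+1$ proper subsets of its visible part (Theorem~\ref{thm:tests}). This bound is optimal. The argument also gives small counterexamples when ordinary stable models are counted.
\item We give an exact formula for the worst-case error of replacing one program by another (Theorem~\ref{thm:dist}).
\item We prove completeness results for checking exact and approximate equivalence (Theorems~\ref{thm:exact} and~\ref{thm:approx}). Without hidden atoms both problems are coNP-complete. With hidden atoms the first stays in PSPACE, while the second becomes coNEXP-complete.
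\end{itemize}

Section~\ref{sec:prelim} reviews the background. Section~\ref{sec:se} characterizes strong equivalence with hidden atoms, Section~\ref{sec:approx} treats the approximate version, and Section~\ref{sec:check} gives the complexity of checking both. The proofs are in the appendix.

%-------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
%-------------------------------------------------------------------

\subsection{Review: Language $\lpmln$}

Formulas are built from atoms and $\bot$ by $\land,\lor,\rar$, and $\neg A$ stands for $A\rar\bot$. An interpretation is a finite set of atoms. The reduct $A^I$ results from $A$ by writing $\bot$ for each maximal subformula that is false in $I$ \cite{fer05}.

A \emph{program} $\F$ is a finite multiset of rules $w:A$, where $A$ is a formula and $w$ is a real number (a \emph{soft} rule) or the symbol $\alpha$ (a \emph{hard} rule). The union of programs adds multiplicities, so that weights are additive. A program is \emph{soft} if it has no hard rules. It is \emph{normal} if each formula is an implication whose body is a possibly empty conjunction of literals and whose head is an atom or $\bot$.

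Let $\F_I$ consist of the rules of $\F$ that are true in $I$, and let $\F^I=\{A^I\mid w:A\in\F_I\}$. We call $I$ a \emph{soft stable model} of $\F$ if no proper subset of $I$ satisfies $\F^I$. Put $\TW(\F)=\exp(\sum_{w:A\in\F}w)$. The weight of $I$ is $\TW(\F_I)$ if $I$ is a soft stable model, and $0$ otherwise. The probability $P_\F(I)$ is the limit of the normalized weight as $\alpha\to\infty$. It is well defined because $\emptyset$ is always a soft stable model.

We use the following immediate properties of reducts.
\begin{itemize}
\item $I\models\F^I$ and $(\F\cup\HH)^I=\F^I\cup\HH^I$. Both $\F_I$ and $\F^I$ depend only on the atoms of $I$ that occur in $\F$, and $\F^I$ mentions no other atoms.
\item Up to classical equivalence, the reduct commutes with $\land$ and $\lor$, and $(\neg A)^I$ is the truth value of $\neg A$ in $I$. Hence a rule $w:\neg A$ affects only weights.
\item If $\F$ is normal, $\F^I$ is equivalent to the set of definite clauses obtained by deleting the negative literals from those rules whose head and body are true in $I$.
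\end{itemize}

A \emph{w-expression} is an expression $e^{w+k\alpha}$ with $w$ real and $k$ an integer, called its \emph{degree}. A finite sum $W$ of w-expressions can be written as $\sum_k a_ke^{k\alpha}$. Its \emph{leading term} $\hW$ is the nonzero term of largest degree, or $0$ if the sum is empty.

In this notation, Theorem~2 of \cite{ll19} states that $P_{\F\cup\HH}=P_{\G\cup\HH}$ for all programs $\HH$ iff there is a w-expression $c$ such that, for all $X$, we have $\TW(\F_X)=c\cdot\TW(\G_X)$ and the reducts $\F^X$, $\G^X$ are classically equivalent.

\subsection{Review: Counting Classes}\label{ssec:count}

For an oracle class $\mathcal C$, the class $\CeP^{\mathcal C}$ consists of the languages $\{\omega\mid f_0(\omega)=f_1(\omega)\}$ with $f_0,f_1\in\#{\rm P}^{\mathcal C}$. It is closed under universal quantification over strings $x$ of polynomial length, because $\sum_x(f_0(\omega,x)-f_1(\omega,x))^2$ is again a difference of two $\#{\rm P}^{\mathcal C}$ functions \cite{ffk94}.

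By a result of Toda (see \cite{hv95}), the functions in $\#{\rm P}^{\Sigma^p_k}$ are those that count the polynomially long witnesses of a $\Pi^p_k$ predicate. Hence, for $k=0,1,2$ respectively, the Cook--Levin construction represents such a function $f(\omega,x)$ as
\begin{equation}\label{eq:nf}
 \#\{b\mid\varphi(x,b)\},\qquad
 \#\{b\mid\forall d\,\varphi(x,b,d)\},\qquad
 \#\{b\mid\forall d\,\exists u\,\varphi(x,b,d,u)\}.
\end{equation}
The propositional formula $\varphi$ is computed from $\omega$ in polynomial time, and for $k=0$ it can be taken in CNF. By padding, several functions can be represented over the same tuples of variables.

%-------------------------------------------------------------------
\section{Strong Equivalence with Hidden Atoms}\label{sec:se}
%-------------------------------------------------------------------

Fix disjoint finite sets $V$ of \emph{visible} atoms and $L$ of \emph{hidden} atoms, and let $h=|L|$. From now on, $\F$ and $\G$ are programs over $V\cup L$. A \emph{context} is any program in which no atom of $L$ occurs. It may contain hard rules, arbitrary formulas and atoms outside $V$, even when $\F$ and $\G$ are soft or normal. For a context $\HH$ and an interpretation $I$ disjoint from $L$, let
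\[
 P^L_{\F\cup\HH}(I)=\sum_{Z\subseteq L}P_{\F\cup\HH}(I\cup Z).
\]

\begin{definition}
$\F$ and $\G$ are \emph{strongly equivalent modulo $L$}, written $\F\equiv_L\G$, if $P^L_{\F\cup\HH}=P^L_{\G\cup\HH}$ for every context $\HH$.
\end{definition}

To characterize this relation, we group the hidden parts of interpretations by how a context can make them unstable.

\begin{definition}
Let $X\subseteq V$. A set $Z\subseteq L$ is an \emph{extension} of $X$ in $\F$ if there is no $Z'\subsetneq Z$ with $X\cup Z'\models\F^{X\cup Z}$. Its \emph{weight} is $\TW(\F_{X\cup Z})$, its \emph{degree} is the degree of this weight, and its \emph{shadow} is
\[
 \{Y\subsetneq X\mid Y\cup Z'\models\F^{X\cup Z}\text{ for some }Z'\subseteq Z\}.
\]
An extension $Z$ is \emph{dominated} if some extension of $X$ in $\F$ has a larger degree and a shadow contained in that of $Z$. For a set $S$ of proper subsets of $X$, let $M_\F(X,S)$ be the sum of the weights of the undominated extensions of $X$ in $\F$ with shadow $S$.
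\end{definition}

Extensions and shadows adapt the relativized SE-models and related structures of \cite{efw07,etw05,bjn20} to soft stable models. Undominated extensions with the same shadow have the same degree, so $M_\F(X,S)$ is a w-expression or $0$.

\begin{thm}\label{thm:main}
For any programs $\F$ and $\G$, we have $\F\equiv_L\G$ if and only if there is a w-expression $c$ such that
\[
 M_\F(X,S)=c\cdot M_\G(X,S)
\]
for every $X\subseteq V$ and every set $S$ of proper subsets of $X$.
\end{thm}

If $L=\emptyset$, the only extension of $X$ is $\emptyset$. Its weight is $\TW(\F_X)$, and its shadow consists of the proper subsets of $X$ that satisfy $\F^X$. The condition then says that weights are proportional and reducts are equivalent, which is the theorem of Lee and Luo.

\begin{example}
Let $\F$ be \eqref{eq:two}, let $\G$ be \eqref{eq:one}, and let $L=\{u_1,u_2\}$. A nonempty extension of $\emptyset$ violates a hard rule and is dominated. An extension of $\{a\}$ has the empty shadow iff it is nonempty. This gives
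\[
\begin{array}{c|c|c|c}
 X & S & M_\F(X,S) & M_\G(X,S)\\ \hline
 \emptyset & \emptyset & e^{2\alpha} & e^{\alpha}\\
 \{a\} & \{\emptyset\} & e^{2\alpha} & e^{\alpha}\\
 \{a\} & \emptyset & (e^{w_1}+e^{w_2}+e^{w_1+w_2})\,e^{2\alpha} & e^{w}e^{\alpha}
\end{array}
\]
so $\F\equiv_L\G$, with $c=e^\alpha$.
\end{example}

\subsection{Reformulation Using Tests}

\begin{definition}
A \emph{test} is a pair $t=(X,T)$, where $X\subseteq V$ and $T$ is a set of proper subsets of $X$. Its \emph{size} is $|T|$. An extension of $X$ \emph{passes} $t$ if its shadow is disjoint from $T$. Let $W_\F(t)$ be the sum of the weights of the extensions of $X$ in $\F$ that pass $t$.
\end{definition}

We write $o$ for the test $(\emptyset,\emptyset)$. The empty extension passes it, so $W_\F(o)\ne0$.

\begin{thm}\label{thm:tests}
For any programs $\F$ and $\G$, we have $\F\equiv_L\G$ if and only if there is a w-expression $c$ such that $\hW_\F(t)=c\cdot\hW_\G(t)$ for all tests $t$. If $\F$ and $\G$ are soft, it suffices to consider the tests of size at most $h+1$.
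\end{thm}

Thus, although shadows can be exponentially large, inequivalent soft programs can be told apart by a small context. The same holds when ordinary stable models are counted, as in visible strong equivalence.

\begin{cor}\label{cor:small}
\begin{enumerate}[(a)]
\item If $\F$ and $\G$ are soft and $\F\not\equiv_L\G$, then they are distinguished by a context consisting of one hard rule of length $O((h+1)(|V|+1)^2)$.
\item Let $\Pi_0,\Pi_1$ be finite sets of unweighted formulas over $V\cup L$. Suppose that, for some finite set $\Gamma$ of formulas without atoms of $L$ and some $I$, the theories $\Pi_0\cup\Gamma$ and $\Pi_1\cup\Gamma$ have different numbers of stable models $J$ with $J\setminus L=I$. Then this also happens for a $\Gamma$ consisting of one formula of length $O((h+1)(|V|+1)^2)$.
\end{enumerate}
\end{cor}

The bound $h+1$ in Theorem~\ref{thm:tests} cannot be lowered, and it fails when hard rules are present.

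\begin{prop}\label{prop:sharp}
For every $h\ge1$ there are soft programs $\F\not\equiv_L\G$ with $\hW_\F(t)=\hW_\G(t)$ for all tests of size at most $h$. There are also programs $\F\not\equiv_L\G$, each with one hard rule, with $\hW_\F(t)=\hW_\G(t)$ for all tests of size less than $2^h-1$.
\end{prop}

%-------------------------------------------------------------------
\section{Approximate Strong Equivalence}\label{sec:approx}
%-------------------------------------------------------------------

We measure how much the probability of a query can change when one program replaces the other.

\begin{definition}
The \emph{distance} between $\F$ and $\G$ modulo $L$ is
\[
 \dist(\F,\G)=\sup_{\HH,\,E}\ \bigl|P^L_{\F\cup\HH}(E)-P^L_{\G\cup\HH}(E)\bigr|,
\]
where $\HH$ ranges over contexts and $E$ over sets of interpretations disjoint from $L$.
\end{definition}

So $\F\equiv_L\G$ iff the distance is $0$. Call a test $t$ \emph{relevant} if $W_\F(t)$ and $W_\G(t)$ are not both $0$. For such a test let
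\[
 \rho(t)=\lim_{\alpha\to\infty}\frac{W_\F(t)/W_\F(o)}{W_\G(t)/W_\G(o)}\in[0,\infty],
\]
where $\rho(t)=\infty$ if $W_\G(t)=0$. Note that $\rho(o)=1$.

\begin{thm}\label{thm:dist}
For any programs $\F$ and $\G$, if $\rho(t)\in\{0,\infty\}$ for some relevant test $t$, then $\dist(\F,\G)=1$. Otherwise
\[
 \dist(\F,\G)=\frac{\sqrt R-1}{\sqrt R+1}=\tanh\frac{\ln R}{4},
 \qquad\text{where } R=\frac{\max_t\rho(t)}{\min_t\rho(t)}
\]
and $t$ ranges over the relevant tests.
\end{thm}

The upper bound uses a known relation between likelihood ratios and total variation distance \cite{cd05,cf23}. The theorem identifies the ratios that contexts can produce, and shows that contexts exhaust the resulting bound.

\begin{example}
Let $\F=\{0:u,\ \ \alpha:a\ar u\}$, $\G=\{0:a\}$ and $L=\{u\}$. Each program alone gives $a$ probability $1/2$. On the three tests $o$, $(\{a\},\{\emptyset\})$ and $(\{a\},\emptyset)$, the values of $\rho$ are $1$, $1$ and $2$. Hence $\dist(\F,\G)=3-2\sqrt2\approx0.17$.
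\end{example}

Without hidden atoms we obtain a quantitative version of the theorem of Lee and Luo.

\begin{cor}\label{cor:visible}
Let $L=\emptyset$ and write $\TW(\F_X)/\TW(\G_X)=e^{\delta(X)+k(X)\alpha}$. If $k$ is constant and $\F^X$, $\G^X$ are classically equivalent for all $X\subseteq V$, then
\[
 \dist(\F,\G)=\tanh\frac{\max_X\delta(X)-\min_X\delta(X)}{4}.
\]
Otherwise $\dist(\F,\G)=1$.
\end{cor}

%-------------------------------------------------------------------
\section{Checking Strong Equivalence}\label{sec:check}
%-------------------------------------------------------------------

In this section the input consists of $\F$, $\G$ and $L$, and soft weights are integers written in binary.

\subsection{Checking Exact Equivalence}

Let $\mathcal K$ be the class of languages of the form
\[
 \{\omega\mid \text{for all }x\in\{0,1\}^{p(|\omega|)},\ \ (\omega,x)\in\mathcal A\text{ or }(\omega,x)\in\mathcal B\},
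\]
where $p$ is a polynomial, $\mathcal A\in\Sigma^p_3$ and $\mathcal B\in\CeP^{\Sigma^p_2}$. This class contains $\Pi^p_4$ and $\CeP^{\Sigma^p_2}$, and it is contained in PSPACE.

\begin{thm}\label{thm:exact}
For programs with integer weights, and under polynomial-time many-one reductions, deciding $\F\equiv_L\G$ is
\begin{enumerate}[(a)]
\item {\rm coNP}-complete if $h$ is at most logarithmic in the length of the input;
\item $\CeP$-complete for soft normal programs;
\item $\CeP^{\rm NP}$-complete for soft programs;
\item $\mathcal K$-complete for arbitrary programs.
\end{enumerate}
\end{thm}

The upper bounds in (b) and (c) rely on the small tests of Theorem~\ref{thm:tests}, which make it unnecessary to compare shadows.

\subsection{Checking Approximate Equivalence}

Suppose that we change by $\eta$ the weight of a soft rule that is neither valid nor unsatisfiable. If no atom is hidden, Corollary~\ref{cor:visible} gives the distance $\tanh(|\eta|/4)$. With hidden atoms, even a rough estimate of the effect of such a change is intractable.

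\begin{thm}\label{thm:approx}
Fix a rational $\varepsilon\in(0,1)$. For programs with integer weights, deciding whether $\dist(\F,\G)\le\varepsilon$ is {\rm coNP}-complete if $L=\emptyset$, and {\rm coNEXP}-complete in general.

Moreover, let $\mathcal L\in{\rm NEXP}$. Given a string $\omega$ and an integer $k\ge1$ in unary, one can compute in polynomial time a set $L$ and soft normal programs $\F,\G$ with integer weights, differing only in the weight of one constraint, such that
\[
 \dist(\F,\G)\ge1-2^{-k}\ \text{ if }\omega\in\mathcal L,
 \qquad
 \dist(\F,\G)\le2^{-k}\ \text{ if }\omega\notin\mathcal L.
\]
\end{thm}

Since ${\rm P}\ne{\rm NEXP}$, no polynomial-time algorithm approximates the distance within a fixed additive error smaller than $1/2$.

%-------------------------------------------------------------------
\section{Conclusion}
%-------------------------------------------------------------------

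We extended the characterization of strong equivalence for propositional $\lpmln$ programs in two directions: atoms may be hidden, and the distributions may differ by a bounded amount. With hidden atoms and integer weights, exact equivalence can be decided in polynomial space, whereas approximate equivalence cannot unless ${\rm PSPACE}={\rm NEXP}$.

We have not determined the complexity of exact equivalence for normal programs with hard rules, which lies between $\CeP$ and $\mathcal K$. Our contexts are unrestricted apart from avoiding the hidden atoms, and it remains to study the distance for narrower classes of contexts, such as sets of weighted facts.

\appendix

%-------------------------------------------------------------------
\section{Proofs of the Characterizations}
%-------------------------------------------------------------------

We first relate contexts to tests. We then prove Theorem~\ref{thm:dist} and derive Theorems~\ref{thm:main} and~\ref{thm:tests} from it.

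\subsection{Contexts and Tests}

\begin{lemma}\label{lem:split}
Let $\HH$ be a context and $I$ an interpretation disjoint from $L$. Put
\[
 X=I\cap V,\qquad T=\{J\cap V\mid J\subsetneq I,\ J\models\HH^I\}.
\]
If $X\in T$, then no set $I\cup Z$ with $Z\subseteq L$ is a soft stable model of $\F\cup\HH$. Otherwise $t_I=(X,T)$ is a test, and $I\cup Z$ is a soft stable model of $\F\cup\HH$ iff $Z$ is an extension of $X$ in $\F$ that passes $t_I$. The weights of these models sum to $\TW(\HH_I)\,W_\F(t_I)$.
\end{lemma}

\begin{proof}
For $J\subseteq I$ and $Z'\subseteq Z$, the set $J\cup Z'$ satisfies $(\F\cup\HH)^{I\cup Z}$ iff
\[
 J\models\HH^I\quad\text{and}\quad(J\cap V)\cup Z'\models\F^{X\cup Z}.
\]
If $X\in T$, a witness $J$ for this and $Z'=Z$ give a proper subset satisfying both conditions. Suppose $X\notin T$. A proper subset with $J=I$ satisfying them exists iff $Z$ is not an extension. If $Z$ is an extension, one with $J\subsetneq I$ exists iff the shadow of $Z$ meets $T$. Finally, $\TW((\F\cup\HH)_{I\cup Z})=\TW(\HH_I)\,\TW(\F_{X\cup Z})$.
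\end{proof}

Note that $t_I$ does not depend on $\F$. To realize a given test $(X,T)$, we take a disjunction of the contexts used in \cite{lpv01}:
\[
 D_{X,T}=\bigvee_{Y\in T\cup\{X\}}\Bigl(\bigwedge_{p\in Y}p\ \land\bigwedge_{p,q\in X\setminus Y}(p\rar q)\Bigr).
\]
If $I\supseteq X$, then $I\models D_{X,T}$ and $(D_{X,T})^I$ is equivalent to $D_{X,T}$. Among the subsets of $X$, the disjunct for $Y$ is satisfied exactly by $Y$ and $X$. So the subsets of $X$ that satisfy $D_{X,T}$ are the members of $T\cup\{X\}$.

Relative to a given finite set of atoms, let $\chi_I=\bigwedge_{p\in I}\neg\neg p\land\bigwedge_{p\notin I}\neg p$. This formula is true only in $I$, and its reduct there is a tautology.

\begin{lemma}\label{lem:realize}
Let $t_0=(X_0,T_0)$ and $t_1=(X_1,T_1)$ be tests with $W_\F(t_0)\neq0$ and $W_\G(t_0)\ne0$, and let $\lambda$ be a w-expression. There are a context $\HH$ and an interpretation $I_1$ such that
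\[
 P^L_{\F\cup\HH}(I_1)=\lim_{\alpha\to\infty}\frac{\lambda W_\F(t_1)}{W_\F(t_0)+\lambda W_\F(t_1)},
\]
and likewise for $\G$. If $\F,\G$ are soft and $\lambda=1$, then $\HH$ can be taken to be one hard rule of length $O((|T_0|+|T_1|+1)(|V|+1)^2)$.
\end{lemma}

\begin{proof}
Let $\lambda=e^{w+k\alpha}$. Take a fresh atom $g$, and put $I_0=X_0$ and $I_1=X_1\cup\{g\}$. Choose $N$ such that $N-|k|$ exceeds the number of hard rules in each of $\F$ and $\G$. With $\chi$ formed over $V\cup\{g\}$, let $\HH$ consist of
\begin{itemize}
\item $N$ copies of $\alpha:(\chi_{I_0}\land D_{X_0,T_0})\lor(\chi_{I_1}\land g\land D_{X_1,T_1})$;
\item $|k|$ copies of $\alpha:\neg\neg g$ if $k\ge0$, or of $\alpha:\neg g$ if $k<0$;
\item the rule $w:\neg\neg g$, unless $w=0$.
\end{itemize}
The proper subsets of $I_0$ that satisfy $\HH^{I_0}$ are the members of $T_0$. The proper subsets of $I_1$ that satisfy $\HH^{I_1}$ are the sets $Y\cup\{g\}$ with $Y\in T_1$. So Lemma~\ref{lem:split} assigns the test $t_i$ to $I_i$. Also $\TW(\HH_{I_1})=\lambda\,\TW(\HH_{I_0})$.

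The total weight of the models $I_0\cup Z$ is nonzero and has a leading term of degree at least $N$. A subset $I$ of $V\cup\{g\}$ other than $I_0,I_1$ violates the first $N$ rules. Models $I\cup Z$ then have weights of degree less than $N$, which vanish in the limit. This gives the formula. For the last claim take $N=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist} and Corollary~\ref{cor:visible}}

Suppose $\rho(t)=\infty$. Then $W_\F(t)\ne0$, so for any real $x>0$ there is a w-expression $\lambda$ with $\lambda W_\F(t)/W_\F(o)\to x$. For this $\lambda$ we have $\lambda W_\G(t)/W_\G(o)\to0$. Lemma~\ref{lem:realize}, with $t_0=o$ and $t_1=t$, gives the probabilities $x/(1+x)$ and $0$. As $x$ is arbitrary, the distance is $1$. The case $\rho(t)=0$ is symmetric.

Now suppose that all values of $\rho$ are finite and positive. Then $W_\F$ and $W_\G$ vanish on the same tests, and for every relevant $t$,
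\begin{equation}\label{eq:rho}
 \hW_\F(t)=c\,\rho(t)\,\hW_\G(t),\qquad\text{where }c=\hW_\F(o)/\hW_\G(o).
\end{equation}

\emph{Lower bound.} Let $t_0$ minimize and $t_1$ maximize $\rho$. Choose $\lambda$ with $\lambda W_\F(t_1)/W_\F(t_0)\to\sqrt R$. By \eqref{eq:rho}, $\lambda W_\G(t_1)/W_\G(t_0)\to1/\sqrt R$. Lemma~\ref{lem:realize} gives the probabilities $\sqrt R/(\sqrt R+1)$ and $1/(\sqrt R+1)$, whose difference is the claimed value.

\emph{Upper bound.} Fix a context $\HH$, and let $p=P^L_{\F\cup\HH}$ and $q=P^L_{\G\cup\HH}$. By Lemma~\ref{lem:split}, $p$ is obtained by keeping the terms $\TW(\HH_I)\hW_\F(t_I)$ of largest degree and normalizing them, and similarly for $q$. By \eqref{eq:rho}, $p$ and $q$ have the same support, and on it $p(I)/q(I)$ is a constant multiple of $\rho(t_I)$.

Let $E$ be an event. If $q(E)\in\{0,1\}$, then $p(E)=q(E)$. Otherwise put $x=q(E)/(1-q(E))$. Then $p(E)/(1-p(E))\le Rx$, so
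\[
 p(E)-q(E)\le\frac{Rx}{1+Rx}-\frac{x}{1+x}
 =\frac{R-1}{R+1+Rx+1/x}\le\frac{R-1}{(\sqrt R+1)^2}=\frac{\sqrt R-1}{\sqrt R+1}.
\]
Applying this to the complement of $E$ bounds $q(E)-p(E)$. This proves Theorem~\ref{thm:dist}.

For Corollary~\ref{cor:visible}, suppose first that $\F^X$ and $\G^X$ are not equivalent. Then some $Y\subsetneq X$ satisfies exactly one of them, and $\rho(X,\{Y\})\in\{0,\infty\}$. If all reducts are equivalent, each relevant test $(X,T)$ has
\[
 \rho(X,T)=\lim_{\alpha\to\infty}e^{\delta(X)-\delta(\emptyset)+(k(X)-k(\emptyset))\alpha},
\]
and $(X,\emptyset)$ is relevant for every $X$. Now apply the theorem. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:tests}}

By Theorem~\ref{thm:dist}, $\F\equiv_L\G$ iff $\rho=1$ on all relevant tests. This is the first statement of Theorem~\ref{thm:tests}, and necessarily $c=\hW_\F(o)/\hW_\G(o)$.

For Theorem~\ref{thm:main}, fix $X$ and let $\Omega$ be the set of proper subsets of $X$. Every test on $X$ has the form $t_S=(X,\Omega\setminus S)$, and an extension passes $t_S$ iff its shadow is contained in $S$. A passing extension of largest degree is undominated, since an extension dominating it would pass as well. Therefore
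\begin{equation}\label{eq:lead}
 \hW_\F(t_S)\ \text{ is the leading term of }\ M_\F(X,S)+B_\F(S),
 \quad\text{where } B_\F(S)=\sum_{S'\subsetneq S}M_\F(X,S').
\end{equation}
So $M_\F=c\,M_\G$ implies $\hW_\F=c\,\hW_\G$.

Conversely, assume $\hW_\F=c\,\hW_\G$. We prove $M_\F(X,S)=c\,M_\G(X,S)$ by induction on $|S|$. If $\hW_\F(t_S)=0$, both sides are $0$. Otherwise let $k$ be the degree of $\hW_\F(t_S)$. By the definition of domination, $M_\F(X,S)$ is either $0$ or has degree at least that of every term of $B_\F(S)$. In both cases \eqref{eq:lead} gives
\[
 M_\F(X,S)=\hW_\F(t_S)-\bigl(\text{the term of degree $k$ in }B_\F(S)\bigr).
\]
The same holds for $\G$, with $k$ decreased by the degree of $c$. By induction $B_\F(S)=c\,B_\G(S)$, and the claim follows. This proves Theorem~\ref{thm:main}.

For the second statement of Theorem~\ref{thm:tests} we use a lemma that is known from null designs \cite{fp83} and from zero testing of sparse polynomials \cite{cdgk91}. We include its proof.

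\begin{lemma}\label{lem:sparse}
Let $\mu$ be a real function on the subsets of a finite set $\Omega$ that is nonzero on exactly $s\ge1$ subsets. Then $\sum_{S\cap T=\emptyset}\mu(S)\ne0$ for some $T\subseteq\Omega$ with $|T|\le\log_2s$.
\end{lemma}

\begin{proof}
Write $f(T)$ for the sum. If $S$ is minimal with $\mu(S)\ne0$, then $f(\Omega\setminus S)\ne0$. So there is a minimal $T$ with $f(T)\ne0$. For each $A\subseteq T$, inclusion--exclusion and the minimality of $T$ give
\[
 \sum_{S\cap T=A}\mu(S)=\sum_{B\subseteq A}(-1)^{|B|}f\bigl((T\setminus A)\cup B\bigr)=(-1)^{|A|}f(T)\ne0.
\]
Hence every $A\subseteq T$ equals $S\cap T$ for some $S$ with $\mu(S)\ne0$, and $2^{|T|}\le s$.
\end{proof}

Let $\F$ and $\G$ be soft, and suppose that $W_\F(t)=c\,W_\G(t)$ for all tests of size at most $h+1$. The test $o$ shows that $c$ is a real number. Fix $X$ and put $\mu(S)=M_\F(X,S)-c\,M_\G(X,S)$. No extension is dominated, so
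\[
 W_\F(X,T)-c\,W_\G(X,T)=\sum_{S\cap T=\emptyset}\mu(S).
\]
Each program has at most $2^h$ extensions of $X$, so $\mu$ is nonzero on at most $2^{h+1}$ sets. Lemma~\ref{lem:sparse} forces $\mu=0$, and Theorem~\ref{thm:main} gives $\F\equiv_L\G$. \qed

\subsection{Proof of Corollary~\ref{cor:small}}

(a) By Theorem~\ref{thm:tests}, some test $t$ of size at most $h+1$ has $W_\F(t)/W_\F(o)\ne W_\G(t)/W_\G(o)$. Apply Lemma~\ref{lem:realize} with $t_0=o$, $t_1=t$ and $\lambda=1$.

(b) Give all formulas weight $0$. The stable models of a theory are then the soft stable models that satisfy it. For $X\subseteq V$, let $n_j(X,S)$ be the number of extensions $Z$ of $X$ in $\Pi_j$ that have shadow $S$ and satisfy $X\cup Z\models\Pi_j$. By the hypothesis and Lemma~\ref{lem:split}, the function $\mu=n_0(X,\cdot)-n_1(X,\cdot)$ is nonzero for $X=I\cap V$. Lemma~\ref{lem:sparse} gives $T$ with $|T|\le h+1$ and $\sum_{S\cap T=\emptyset}\mu(S)\neq0$. By Lemma~\ref{lem:split} again, $\Pi_j\cup\{D_{X,T}\}$ has exactly $\sum_{S\cap T=\emptyset}n_j(X,S)$ stable models $J$ with $J\setminus L=X$. \qed

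\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $L=\{z_1,\dots,z_h\}$ and $|V|=h+1$, and form $\chi$ over $V\cup L$. Given a set $S(Z)$ of proper subsets of $V$ for each $Z\subseteq L$, consider the program
\[
 0:z_i\quad(1\le i\le h),\qquad\qquad 0:\chi_{V\cup Z}\land D_{V,S(Z)}\quad(Z\subseteq L).
\]
Every $Z$ is an extension of every $X$ and has weight $1$. Its shadow is $S(Z)$ if $X=V$, and consists of all proper subsets of $X$ otherwise.

For the first claim, fix distinct proper subsets $Y_1,\dots,Y_{h+1}$ of $V$. Let $S(Z)$ run through the $2^h$ subsets of $\{Y_1,\dots,Y_{h+1}\}$ of even size in $\F$, and through those of odd size in $\G$. The programs agree on all tests with $X\ne V$, which forces $c=1$. The difference $W_\F(V,T)-W_\G(V,T)$ is the sum of $(-1)^{|S|}$ over all $S\subseteq\{Y_1,\dots,Y_{h+1}\}\setminus T$. It is nonzero iff $T$ contains every $Y_i$.

For the second claim, use in both programs $S(\emptyset)=\emptyset$ and $S(Z)=\{Y_Z\}$ for $Z\ne\emptyset$, with distinct sets $Y_Z\subsetneq V$. Add $\alpha:\neg\chi_V$ to both programs and $1:\neg\neg\chi_V$ to $\F$ only. The programs differ only in the weight of the empty extension of $V$. It has degree $0$, and all other extensions have degree $1$. So the leading terms differ exactly on the tests $(V,T)$ in which $T$ contains all $2^h-1$ sets $Y_Z$. \qed

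%-------------------------------------------------------------------
\section{Proofs of the Complexity Results}
%-------------------------------------------------------------------

\subsection{Proof of Theorem~\ref{thm:exact}: Upper Bounds}

Being an extension is a coNP property, and membership in a shadow is an NP property. So passing an explicitly given test is in coNP, and inclusion between two shadows is in $\Pi^p_2$.

For a normal program, $Z$ is an extension of $X$ iff the least model of $\F^{X\cup Z}$ containing $X$ is $X\cup Z$. A set $Y\subsetneq X$ is in its shadow iff the least model containing $Y$ has visible part $Y$. So for normal programs, passing a test can be decided in polynomial time.

By Theorem~\ref{thm:tests}, $\F\equiv_L\G$ iff for all tests $t$,
\begin{equation}\label{eq:cross}
 \hW_\F(t)\,\hW_\G(o)=\hW_\G(t)\,\hW_\F(o).
\end{equation}
Since $e$ is transcendental, two finite sums of integer powers of $e$ are equal iff each power $e^s$ occurs equally often in both. All exponents $s$ that occur below have polynomially many bits.

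\medskip\noindent
\emph{(a)} Given a test $(X,T)$, keep one member of $T$ from the shadow of each extension that fails it, in either program. This leaves at most $2^{h+1}$ members and changes neither $W_\F$ nor $W_\G$. So inequivalence has a witness $t$ of polynomial size, and \eqref{eq:cross} can be checked for it in polynomial time by enumerating subsets of $L$.

\medskip\noindent
\emph{(b), (c)} It suffices to check \eqref{eq:cross} for tests of size at most $h+1$, and here $\hW=W$. Given $t$ and $s$, the number of occurrences of $e^s$ on either side is a number of pairs of extensions, one passing $t$ and one passing $o$. It is a $\#{\rm P}^{\rm NP}$ function, and a $\#{\rm P}$ function for normal programs. Closure under universal quantification over $(t,s)$ gives the bounds.

\medskip\noindent
\emph{(d)} Write $\hW_\F(o)=a_\F e^{k_\F\alpha}$. The integer $k_\F$ is computable in polynomial time with a $\Sigma^p_2$ oracle. The \emph{height} of an extension in $\F$ is its degree minus $k_\F$. Let $m_\F(X,S,k)$ be the sum of the weights, with $\alpha$ set to $0$, of the extensions of $X$ in $\F$ with shadow $S$ and height $k$. Define the same notions for $\G$.

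We claim that $\F\equiv_L\G$ iff, for every $X$ and every extension $Z$ of $X$ in either program, with shadow $S$ and height $k$, one of the following holds:
\begin{enumerate}[(i)]
\item some extension of $X$ in either program has a shadow contained in $S$ and height greater than $k$;
\item $m_\F(X,S,k)/a_\F=m_\G(X,S,k)/a_\G$.
\end{enumerate}

Suppose that $\F\equiv_L\G$ and (i) fails. Then in both programs all extensions of $X$ with shadow $S$ and height $k$ are undominated. The two sides of (ii) are therefore the coefficients of $e^{k\alpha}$ in $M_\F(X,S)/\hW_\F(o)$ and $M_\G(X,S)/\hW_\G(o)$. They are equal by Theorem~\ref{thm:main}.

Conversely, assume the condition. Let $t$ be a relevant test, and let $k$ be the largest height of an extension that passes $t$ in either program. For a passing extension of height $k$, (i) fails, so (ii) holds. Summing (ii) over the distinct shadows of these extensions shows that $W_\F(t)/\hW_\F(o)$ and $W_\G(t)/\hW_\G(o)$ have the same positive coefficient of $e^{k\alpha}$. Neither has a term of larger degree, so \eqref{eq:cross} holds. This proves the claim.

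Now quantify universally over $X$, $Z$, the choice of program, and an integer $s$. The statement ``$Z$ is not an extension, or (i) holds'' is in ${\rm NP}^{\Sigma^p_2}=\Sigma^p_3$. The statement ``$e^s$ occurs equally often in $a_\G\,m_\F(X,S,k)$ and in $a_\F\,m_\G(X,S,k)$'' compares two numbers of pairs of extensions. These pairs can be recognized in polynomial time with a $\Sigma^p_2$ oracle, so the statement is in $\CeP^{\Sigma^p_2}$. Hence the problem is in $\mathcal K$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}: Lower Bounds}\label{ssec:lower}

\emph{(a)} Given a formula $\varphi$, take $L=\emptyset$, a fresh atom $p$, an integer $w\ge1$, the program $\F=\{w:\neg\neg(\varphi\land p)\}$, and the empty program $\G$. By Corollary~\ref{cor:visible}, the distance is $0$ if $\varphi$ is unsatisfiable and $\tanh(w/4)$ otherwise.

\medskip\noindent
\emph{(b)} Let $\varphi_0,\varphi_1$ be CNF formulas over $b_1,\dots,b_n$ with $N_0,N_1$ satisfying assignments. By \eqref{eq:nf}, deciding $N_0=N_1$ is $\CeP$-hard. The only visible atom is $v$. The hidden atoms are the $b_i$ and a separate atom $s_C$ for each clause $C$ of each formula. For $j\in\{0,1\}$ let $\F_j$ be
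\[
\begin{array}{rll}
 0:& b_i & (1\le i\le n)\\
 0:& s_C\ar\ell & (C\text{ a clause of either formula, }\ell\text{ a literal of }C)\\
 1:& \multicolumn{2}{l}{\bot\ar v\land\bigwedge_{C\in\varphi_j}s_C\land\bigwedge_{C\in\varphi_{1-j}}\neg s_C.}
\end{array}
\]
In both programs and for both values of $X$, an extension consists of an assignment to the $b_i$ and any set of atoms $s_C$ whose clauses are true under it. Let $N$ be the number of these sets. For $X=\{v\}$, all of them have shadow $\{\emptyset\}$, and exactly $N_j$ violate the constraint. So the nonzero values of $M_{\F_j}$ are
\[
 M_{\F_j}(\emptyset,\emptyset)=Ne,\qquad M_{\F_j}(\{v\},\{\emptyset\})=(N-N_j)e+N_j.
\]
By Theorem~\ref{thm:main}, $\F_0\equiv_L\F_1$ iff $N_0=N_1$.

\medskip
For (c) and (d) we use a form of saturation \cite{eg95}. Let $V=\mathbf x\cup\mathbf y$ and $L=\mathbf z\cup\mathbf u\cup\{s\}$ be disjoint unions with $\mathbf y\ne\emptyset$. We identify subsets $x,y,z,u$ of $\mathbf x,\mathbf y,\mathbf z,\mathbf u$ with truth assignments.

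\begin{lemma}\label{lem:sat}
From a formula $\theta(\mathbf x,\mathbf z,\mathbf y,\mathbf u)$ one can compute in polynomial time a formula $\Phi_\theta$ such that the extensions in the program $\{0:\Phi_\theta\}$ are exactly the following.
\begin{itemize}
\item Every $X$ has the extension $\emptyset$, whose shadow consists of all proper subsets of $X$.
\item A set $X=x\cup\mathbf y$ also has the extension $z\cup\mathbf u\cup\{s\}$ for each $z$ with $\forall u\,\neg\theta(x,z,\mathbf y,u)$. Its shadow is $\{x\cup y\mid y\subsetneq\mathbf y,\ \exists u\,\theta(x,z,y,u)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta$ in negation normal form, and obtain $\theta^*$ by replacing each literal $\neg p$ with $p\in\mathbf y\cup\mathbf u$ by $p\rar s$. Let
\[
 \Phi_\theta=\neg\neg s\ \land\bigwedge_{p\in\mathbf x\cup\mathbf z}(p\lor\neg p)\ \land\bigwedge_{p\in\mathbf y\cup\mathbf u}(s\rar p)\ \land\ (s\lor\theta^*).
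\]
A set $I=X\cup Z$ satisfies $\Phi_\theta$ iff it contains $\mathbf y\cup\mathbf u\cup\{s\}$. If it does not, the reduct of the program is empty. In that case $Z$ is an extension iff $Z=\emptyset$, and the shadow is as stated.

Suppose $I\models\Phi_\theta$. A set $J\subseteq I$ satisfying the reduct agrees with $I$ on $\mathbf x\cup\mathbf z$, and equals $I$ if $s\in J$. If $J$ agrees with $I$ on $\mathbf x\cup\mathbf z$ and $s\notin J$, then $J\models(\theta^*)^I$ iff $J\models\theta$. Indeed, this holds for literals, and the reduct commutes with $\land$ and $\lor$. So the proper subsets of $I$ satisfying the reduct are the sets $x\cup z\cup y\cup u$ with $x=I\cap\mathbf x$, $z=I\cap\mathbf z$ and $\theta(x,z,y,u)$. The case $y=\mathbf y$ gives the condition for being an extension, and the case $y\subsetneq\mathbf y$ gives the shadow.
\end{proof}

\noindent
\emph{(c)} Let $N_j=\#\{z\mid\forall u\,\varphi_j(z,u)\}$ for $j\in\{0,1\}$. By \eqref{eq:nf}, deciding $N_0=N_1$ is $\CeP^{\rm NP}$-hard. Take $\mathbf x=\emptyset$, $\mathbf y=\{v\}$, $\theta_j=v\land\neg\varphi_j$ and $\F_j=\{0:\Phi_{\theta_j}\}$. Lemma~\ref{lem:sat} gives
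\[
 M_{\F_j}(\emptyset,\emptyset)=M_{\F_j}(\{v\},\{\emptyset\})=1,\qquad M_{\F_j}(\{v\},\emptyset)=N_j.
\]
So $\F_0\equiv_L\F_1$ iff $N_0=N_1$.

\medskip\noindent
\emph{(d)} For $i\in\{0,1,2\}$ let $N_i(x)=\#\{b\mid\forall d\,\exists u\,\varphi_i(x,b,d,u)\}$. By \eqref{eq:nf} and the definition of $\mathcal K$, it is $\mathcal K$-hard to decide whether
\begin{equation}\label{eq:K}
 \text{for all }x,\qquad N_2(x)>0\ \text{ or }\ N_0(x)=N_1(x).
\end{equation}
Call the triples $(i,b,d)$ \emph{points}. Encode them in binary as subsets of $\mathbf y$, keeping one extra atom false so that the codes are proper subsets. Put
\[
 Q_x=\{(i,b,d)\mid\exists u\,\varphi_i(x,b,d,u)\},\qquad B_{i,b}=\{(i,b,d)\mid d\text{ arbitrary}\}.
\]
Then $N_i(x)$ is the number of $b$ with $B_{i,b}\subseteq Q_x$.

Fix $j\in\{0,1\}$. Encode three kinds of objects in binary as distinct subsets of $\mathbf z$: points, pairs $(2,b)$, and pairs $(j,b)$. Reserve an atom $z_1\in\mathbf z$ that is true in the codes of the first two kinds and false in those of the third. Let $\theta_j(x,z,y,u)$ be a formula of polynomial size saying that one of the following holds:
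\begin{itemize}
\item $y=\mathbf y$, and $z$ either is not a code or codes a point $(i,b,d)$ with $\varphi_i(x,b,d,u)$;
\item $y$ codes a point $(i,b,d)$, and $z$ codes this point or the pair $(i,b)$;
\item $y$ codes a point $(i,b,d)$ with $\varphi_i(x,b,d,u)$, and $z$ is a code of the third kind.
\end{itemize}
Let $\F_j=\{0:\Phi_{\theta_j},\ \ \alpha:\neg\neg s,\ \ \alpha:\neg\neg(s\land z_1)\}$.

If $X\not\supseteq\mathbf y$, both programs have only the empty extension, with weight $1$ and the same shadow. This forces $c=1$ in Theorem~\ref{thm:main}. For $X=x\cup\mathbf y$, identify each point, with code $y$, with the set $x\cup y$. By Lemma~\ref{lem:sat}, the nonempty extensions of $X$ in $\F_j$ are:
\[
\begin{array}{l|c|c}
 \text{one for each} & \text{shadow} & \text{weight}\\ \hline
 \text{point }\xi\notin Q_x & \{\xi\} & e^{2\alpha}\\
 \text{pair }(2,b) & B_{2,b} & e^{2\alpha}\\
 \text{pair }(j,b) & Q_x\cup B_{j,b} & e^{\alpha}
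\end{array}
\]
The empty extension is dominated. The extensions in the first two rows are undominated and contribute equally to $M_{\F_0}$ and $M_{\F_1}$. An extension in the third row with $B_{j,b}\not\subseteq Q_x$ is dominated by one in the first row. The remaining $N_j(x)$ extensions in the third row have shadow $Q_x$. They are not dominated by the first row, and they are dominated by the second row iff $N_2(x)>0$. Hence $M_{\F_0}(X,\cdot)=M_{\F_1}(X,\cdot)$ iff $N_2(x)>0$ or $N_0(x)=N_1(x)$. So $\F_0\equiv_L\F_1$ iff \eqref{eq:K} holds. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}

Put $\kappa=((1+\varepsilon)/(1-\varepsilon))^2$. By Theorem~\ref{thm:dist}, the distance exceeds $\varepsilon$ iff some relevant test has $\rho\in\{0,\infty\}$, or two relevant tests satisfy $\rho(t_1)>\kappa\,\rho(t_0)$.

\medskip\noindent
\textbf{The case $L=\emptyset$.}
By Corollary~\ref{cor:visible}, a distance above $\varepsilon$ is witnessed by sets $Y\subsetneq X$ such that $Y$ satisfies exactly one of $\F^X$, $\G^X$, or by sets $X,X'$ with $k(X)\ne k(X')$ or $\delta(X)-\delta(X')>\ln\kappa$. The last condition compares an integer with a constant. So the problem is in coNP. Hardness follows from reduction (a) of Section~\ref{ssec:lower} with $w>\ln\kappa$.

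\medskip\noindent
\textbf{Membership in coNEXP.}
Guess two tests, and compute the leading terms for them and for $o$ by enumeration, in exponential time. Relevance and the condition $\rho\in\{0,\infty\}$ can be read off from the degrees and the vanishing of these terms. If both values of $\rho$ are finite and positive, clearing denominators turns $\rho(t_1)>\kappa\rho(t_0)$ into $f(e)>0$, where $f$ is an integer polynomial whose degree and coefficients are at most exponential in the input length.

Theorem~4 of \cite{nw96} states that if $f\ne0$ has integer coefficients and degree at most $d$, and the absolute values of its coefficients sum to at most $\Lambda\ge3$, then
\[
 |f(e)|\ge\exp\bigl(-1.3\cdot10^5\,d^2(\ln\Lambda+d)\bigr).
\]
So exponentially many digits of $e$ determine the sign of $f(e)$, and the comparison takes exponential time.

\medskip\noindent
\textbf{The verifier.}
It remains to prove the second part of the theorem. It implies coNEXP-hardness on choosing $k$ with $2^{-k}<\min(\varepsilon,1-\varepsilon)$.

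We use the theorem of Babai, Fortnow and Lund \cite{bfl91} in its oracle form (see also \cite[Chapter~11]{ab09}). For $\mathcal L\in{\rm NEXP}$ there is a probabilistic polynomial-time oracle machine such that, if $\omega\in\mathcal L$, some oracle makes it accept with probability $1$, and if $\omega\notin\mathcal L$, every oracle makes it accept with probability at most $1/2$. By repetition we lower the second probability to $2^{-3k-7}$. By padding, on input $\omega$ the machine makes exactly $q\ge2$ queries, each of length $n$, and uses exactly $r\ge\max(n,k)$ random bits. As in \cite{fglss96}, we consider its accepting runs and the conflicts between oracle answers.

A \emph{record} is a string of $n+1$ bits, read as a query followed by an answer. Let $m=r+q+2$. Each $b\in\{0,1\}^m$ has a type and a list of $q$ records $\ell_1,\dots,\ell_q$:
\begin{itemize}
\item $b$ is a \emph{run} if it consists of $00$, a random string, and $q$ answers with which the machine accepts. Its list holds the queries made, with these answers.
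\item $b$ is a \emph{clash} if it begins with $01$. If its next $n$ bits are $a$, its list is $a0,a1,\dots,a1$.
\item Every other $b$ is a \emph{base} string, and its records are all zero.
\end{itemize}
The number $A_0$ of base strings is at least $2^{m-1}$.

\medskip\noindent
\textbf{The programs.}
Construct a polynomial-size circuit of NOR gates with inputs $b_1,\dots,b_m$. Its output gates are $\mathit{run}$, $\mathit{clash}$ and $\mathit{base}$, which give the type of $b$, and $t_{ij}$, which gives bit $j$ of $\ell_i$. The hidden atoms are the inputs, the gates, and $\mathit{miss}_1,\dots,\mathit{miss}_q$. The visible atoms are $v_j^0,v_j^1$ for $1\le j\le n+1$. The \emph{code} of a record $\ell$ is $[\ell]=\{v_j^\beta\mid\text{bit $j$ of $\ell$ is }\beta\}$. Codes are proper subsets of $V$, and distinct codes are incomparable.

Choose an integer $w_1$ with $2^{q+2k+5}\le e^{w_1}\le2^{q+2k+7}$. The admissible interval for $w_1$ has length $2\ln2>1.3$, so such an integer can be found in polynomial time. Put $w_2=w_1+m+k+1$ and $w_3=w_1+w_2+h$. The program $\F$ is
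\[
\begin{array}{rll}
 0:& b_i & (1\le i\le m)\\
 w_3:& g\ar\neg g'\land\neg g'' & (g\text{ a gate with inputs }g',g'')\\
 w_3:& \mathit{miss}_i\ar t_{ij}\land v_j^0 & (1\le i\le q,\ 1\le j\le n+1)\\
 w_3:& \mathit{miss}_i\ar\neg t_{ij}\land v_j^1 & (1\le i\le q,\ 1\le j\le n+1)\\
 w_3:& v\ar\mathit{miss}_1\land\dots\land\mathit{miss}_q & (v\in V)\\
 w_3:& v\ar\mathit{base} & (v\in V)\\
 -w_2:& \bot\ar\mathit{clash}\\
 -w_1:& \bot\ar\mathit{run}\land\bigwedge_{v\in V}v.
\end{array}
\]
The program $\G$ is the same, except that the last constraint has weight $0$.

\medskip\noindent
\textbf{The weights of tests.}
The two programs have the same extensions and shadows. For the rest of the proof, divide the weights of extensions in $\F$ by $\TW(\F)$ and those in $\G$ by $\TW(\G)$. This does not change $\rho$. An extension now has weight $e^{-w}$, where $w$ is the total weight of the rules violated. For $X\ne V$ the last constraint is satisfied, so $W_\F(X,T)=W_\G(X,T)$. In particular $W_\F(o)=W_\G(o)$, and $\rho=W_\F/W_\G$.

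Let $X=V$. Call an extension \emph{faulty} if it violates a rule of weight $w_3$. A faulty extension has weight at most $e^{w_1+w_2-w_3}=e^{-h}$, so all faulty extensions together have weight at most $1$.

In an extension that is not faulty, a gate atom is true if the body of its rule is true. The converse holds because each atom of an extension is derivable from $V$ in the reduct. All atoms $\mathit{miss}_i$ are true as well. So the extension is $Z_b$ for some $b\in\{0,1\}^m$, where $Z_b$ consists of the inputs and gates that are true on $b$ and all atoms $\mathit{miss}_i$. Conversely, every $Z_b$ is an extension and is not faulty.

For $Y\subsetneq V$, consider the least model of $\F^{V\cup Z_b}$ containing $Y$. It contains the inputs and gates of $Z_b$, and a rule for $\mathit{miss}_i$ applies to $Y$ iff $Y\not\subseteq[\ell_i]$. So its visible part is $V$ if $b$ is a base string or $Y$ is contained in no $[\ell_i]$, and it is $Y$ otherwise. Thus the shadow of $Z_b$ is empty for a base string, and otherwise consists of all subsets of the codes $[\ell_1],\dots,[\ell_q]$.

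Given a test $t=(V,T)$, let $U$ be the set of records $\ell$ such that no member of $T$ is a subset of $[\ell]$. For a base string, $Z_b$ passes $t$. For a run or a clash, $Z_b$ passes $t$ iff all records in its list lie in $U$. If $A_1$ runs and $A_2$ clashes pass, then
\[
 W_\F(t)=A_0+A_1e^{w_1}+A_2e^{w_2}+E_\F,\qquad
 W_\G(t)=A_0+A_1+A_2e^{w_2}+E_\G,
\]
where $0\le E_\G\le E_\F\le1$ are the contributions of the faulty extensions. So $1\le\rho<\infty$ on all relevant tests, and $R$ is the maximum of $W_\F(t)/W_\G(t)$ over the tests $t=(V,T)$.

\medskip\noindent
\textbf{Case 1: $\omega\in\mathcal L$.}
Take an oracle with which the machine always accepts, and let $T$ consist of the codes of the records that disagree with it. Then $U$ consists of the records that agree with it, so $A_1=2^r$ and $A_2=0$. Hence $W_\G(t)\le2^m+1\le2^{m+1}$ and $W_\F(t)\ge2^re^{w_1}\ge2^{m+2k+3}$. Thus $R\ge2^{2k+2}$, and the distance is $1-2/(\sqrt R+1)\ge1-2^{-k}$.

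\medskip\noindent
\textbf{Case 2: $\omega\notin\mathcal L$.}
For every test $t=(V,T)$ we have $W_\F(t)-W_\G(t)\le A_1e^{w_1}+1$. If $A_2\ge1$, then
\[
 W_\F(t)-W_\G(t)\le2^{m+1}e^{w_1}\le2^{-k}e^{w_2}\le2^{-k}W_\G(t).
\]
If $A_2=0$, then $U$ contains at most one answer to each query, so some oracle agrees with all records in $U$. Each passing run is an accepting computation with this oracle, and there is at most one for each random string. So $A_1\le2^{r-3k-7}$. Since $m\ge k+2$,
\[
 W_\F(t)-W_\G(t)\le2^{m-k-2}+1\le2^{m-k-1}\le2^{-k}A_0\le2^{-k}W_\G(t).
\]
Thus $R\le1+2^{-k}$, and the distance is $(R-1)/(\sqrt R+1)^2\le2^{-k}$. \qed

\end{document}
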